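# Blocking Conductance and the Contraction of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Lovász and Montenegro bounded mixing times by the flow that still leaves a set when a set of prescribed size is blocked. They remarked that one of their expansion measures seems to behave like a modified logarithmic Sobolev constant. We prove a strong form of this remark. For every Markov chain, reversible or not, a version $\sigma$ of their measure satisfies $\sigma\lesssim\gamma\lesssim\sqrt\sigma$. Here $\gamma$ is the fraction of relative entropy that one step is guaranteed to remove.

We also determine how much discrete-time contraction follows from the modified logarithmic Sobolev constant $\alpha$ alone. For lazy chains and for factorizable chains, $\gamma\gtrsim\alpha/(1+\ln_+(1/\alpha))$. For $m$ steps the logarithm is iterated $m$ times, and this is best possible for each fixed $m$.

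As an application, consider the ball walk in a convex body of diameter $D$ in $\mathbb R^n$, counting proper moves only. For every step size $\delta\leqslant D$, each move removes a fraction $\Omega(\delta^2/(nD^2))$ of the relative entropy.

## 1. Introduction

Two kinds of argument are commonly used to show that a Markov chain mixes rapidly. A geometric argument checks that the chain escapes quickly from every set. An analytic argument checks that each step reduces some distance from stationarity by a fixed fraction. For the $\chi^2$ distance, the conductance bound of Jerrum and Sinclair [6] connects the two.

The $\chi^2$ distance is usually exponentially large at the start, and this causes the 'start penalty' in conductance bounds. Relative entropy is exponentially smaller, so one would prefer to contract it instead. We write $\gamma$ for the largest fraction of relative entropy that one step always removes. Its continuous-time counterpart is the modified logarithmic Sobolev constant $\alpha$ (see Bobkov and Tetali [3]), and $\gamma\leqslant\alpha$ [2].

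Lovász and Kannan [11] reduced the start penalty geometrically, by averaging conductance over set sizes. Kannan, Lovász and Montenegro [7] refined this by blocking sets, which combines edge and node expansion. They noted that their *modified spread* $\psi_{\rm mod}$ appears to play the role of a modified logarithmic Sobolev inequality.

The evolving sets of Morris and Peres [16] support this view. Montenegro used them to bound the spectral gap [14], and the relative entropy of a finite chain started at one state (see [15]), by closely related quantities. These bounds do not say that each step contracts entropy.

The usual route to entropy contraction is through the ordinary logarithmic Sobolev inequality (Miclo [13]) or hypercontractivity (Salez [18]). For a lazy chain on an atom-free space, both fail for every choice of constants.

Our first result, Theorem 3.1, goes directly from blocked flows to entropy. For a version $\sigma$ of the modified spread, it states that
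$$\sigma\lesssim\gamma\lesssim\sqrt\sigma .$$
(We write $a\lesssim b$ for $a\leqslant Cb$ with an absolute constant $C$, and $\asymp$ when this holds in both directions.) No reversibility, laziness or finiteness is assumed.

This raises the question of how far apart $\gamma$ and $\alpha$ can be. Del Moral, Ledoux and Miclo [5] stated a comparison which implies that they agree up to a constant factor for factorizable chains. Caputo, Chen, Gu and Polyanskiy [4] found a gap in the proof and disproved the statement. They also showed that $m+1$ steps can contract arbitrarily better than $m$ steps.

Our second result, Theorem 3.3, gives the correct comparison. For a lazy or factorizable chain, the loss over $m$ steps is at most the $m$-fold iterated logarithm of $1/\alpha$. It does not depend on the number of states or on any minimum probability, and it is attained for each $m$. The same method derives block factorization of entropy from the modified logarithmic Sobolev inequality, with a logarithmic loss.

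We then turn to the proper move walk in a convex body. The mixing bound proved in [7] is $O(nD^2/\delta^2+n^2\ln(D/\delta))$. We replace the second term by $n\ln n$, and prove that $\gamma\gtrsim\delta^2/(nD^2)$ for every $\delta\leqslant D$. Both results rest on a sharper isoperimetric inequality.

For isotropic bodies and small steps, Lee and Vempala [10] give a better mixing bound. Entropy contraction is known for a different walk in convex bodies, the proximal sampler [9]. We do not count idle steps, so we claim no new bound on the cost of sampling.

Section 2 contains definitions. The general results are stated in Section 3 and the geometric ones in Section 4. Sections 5 and 6 give the proofs.

## 2. Markov chains and entropy

Let $\{P_x\}$ be a Markov chain on a measurable space $K$, with a stationary distribution $\pi$ under which some set has measure strictly between $0$ and $1$. Atoms are allowed. Let $X$ have law $\pi$, and let $Y$ be obtained from $X$ by one step. The ergodic flow is $Q(A,S)=\mathsf P(X\in A,Y\in S)$. One step turns a density $f$ into
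$$Tf(y)=\mathsf E(f(X)\mid Y=y).$$

The chain is *lazy* if $P=(I+P')/2$ for a Markov kernel $P'$. It is *factorizable* [4] if there is a variable $Z$ such that $X$ and $Y$ are conditionally independent given $Z$, and $(X,Z)$ and $(Y,Z)$ have the same law. Glauber dynamics and down-up walks are factorizable.

### 2.1. Contraction constants

For $f\geqslant0$ let $\operatorname{Ent}f=\int f\ln f\,d\pi-(\int f\,d\pi)\ln\int f\,d\pi$. Put
$$d(y,z)=y\ln(y/z)-y+z .$$
This function is jointly convex and homogeneous of degree one. It satisfies $d(y,z)\geqslant(\sqrt y-\sqrt z)^2$ and $d(y,1)\leqslant(y-1)^2$. Moreover,
$$d(y,z)\asymp\bigl(1+\ln_+(y/z)\bigr)(\sqrt y-\sqrt z)^2,\tag{2.1}$$
since the ratio of the two sides is a continuous function of $y/z$ with positive finite limits at $0$, $1$ and $\infty$. We have $\operatorname{Ent}f=\inf_{z>0}\int d(f,z)\,d\pi$.

The entropy lost in one step, and the rate of loss in continuous time, are
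$$\Delta(f)=\operatorname{Ent}f-\operatorname{Ent}Tf,\qquad \mathcal D(f)=\mathsf E\,d(f(X),f(Y)).$$
Expanding the definitions gives, for every positive $g$,
$$\mathsf E\,d(f(X),g(Y))=\Delta(f)+\int d(Tf,g)\,d\pi.\tag{2.2}$$
In particular $\Delta(f)=\mathsf E\,d(f(X),Tf(Y))\leqslant\mathcal D(f)$. Both $\operatorname{Ent}$ and $\Delta$ are convex and homogeneous, and hence subadditive.

Define
$$\gamma_m=\inf_f\frac{\operatorname{Ent}f-\operatorname{Ent}T^mf}{\operatorname{Ent}f},\qquad \gamma=\gamma_1,\qquad \alpha=\inf_f\frac{\mathcal D(f)}{\operatorname{Ent}f},$$
where $f$ is non-constant and bounded away from $0$ and $\infty$. By truncation and lower semicontinuity, $\operatorname{Ent}T^mf\leqslant(1-\gamma_m)\operatorname{Ent}f$ then holds for every $f\geqslant0$ of finite entropy.

### 2.2. Blocked flows

Let $\pi(A)=a$. Let $p_A=T1_A$, and let $p_A^*$ be its non-increasing rearrangement on $(0,1)$. Put
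$$q_A^+(x)=\int_x^1p_A^*,\qquad q_A^-(x)=\int_0^x(1-p_A^*),\qquad q_A=\min\{q_A^+,q_A^-\}.$$
For every set $S$ of measure $x$,
$$Q(A,K\setminus S)\geqslant q_A^+(x),\qquad Q(K\setminus A,S)\geqslant q_A^-(x).\tag{2.3}$$
In an atom-free space, some such $S$ gives equality in both. Thus $q_A^+(x)$ is the flow from $A$ that survives when the best set of measure $x$ is blocked.

Since $q_A^-(x)-q_A^+(x)=x-a$, we have $q_A=q_A^-$ on $[0,a]$ and $q_A=q_A^+$ on $[a,1]$. The function $q_A$ is $1$-Lipschitz. Define
$$\zeta(A)=\int_0^1q_A(x)\frac{dx}{x},\qquad \sigma=\inf_{0<\pi(A)\leqslant1/2}\frac{\zeta(A)}{\pi(A)\ln(1/\pi(A))}.$$
Since $q_A^-(x)/x$ is non-decreasing and $q_A$ is $1$-Lipschitz,
$$\int_{a/2}^1q_A(x)\frac{dx}x\geqslant\frac12\zeta(A),\qquad \zeta(A)\geqslant\frac{q_A(a)^2}{2a}.\tag{2.4}$$

With $z(u)=\pi(p_A>u)$, Fubini's theorem gives
$$\zeta(A)=a\ln\frac1a-\int_0^1z(u)\ln\frac1{z(u)}\,du .$$
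So $\sigma\leqslant1$. In the language of [14], $1-\sigma$ is the $z\ln(1/z)$-congestion, taken over sets of measure at most $1/2$.

## 3. General contraction results

### 3.1. Contraction in terms of blocked flows

**Theorem 3.1.** *For every Markov chain as in Section 2,*
$$\sigma\lesssim\gamma\lesssim\sqrt\sigma .$$
*In particular, $\alpha\gtrsim\sigma$.*

For example, if $P_x=\pi$ for all $x$, then $\sigma=1$. The logarithmic Sobolev constant of this chain tends to $0$ with the smallest stationary probability.

We recall the modified spread of [7], which is defined for reversible atom-free chains. For $x\leqslant\pi(A)$, let $\Psi_A(x)$ be the least flow between $K\setminus A$ and a subset of $A$ of measure $x$. For $x>\pi(A)$, let it be the least flow between $A$ and a subset of $K\setminus A$ of measure $1-x$. Then
$$\psi_{\rm mod}(A)=\pi(A)\int_0^1\frac{\Psi_A(x)}{\min\{x,1-x\}}\,dx .$$

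**Corollary 3.2.** *Let $P$ be reversible and atom-free. Then*
$$\alpha(P)\geqslant2\gamma\Bigl(\frac{I+P}2\Bigr)\gtrsim\inf_{0<\pi(A)\leqslant1/2}\frac{\psi_{\rm mod}(A)}{\pi(A)^2\ln(1/\pi(A))}.$$

### 3.2. From continuous to discrete time

Let $L(x)=1+\ln_+x$, and let $L_r$ be the $r$-fold iterate of $L$.

**Theorem 3.3.** *Suppose that the chain is lazy or factorizable, and that $\alpha>0$. Then for all integers $1\leqslant r\leqslant m$,*
$$\gamma_m\gtrsim\min\Bigl\{1,\ \frac{(m-r+1)\,\alpha}{L_r(1/\alpha)}\Bigr\}.$$

For these chains $\alpha\lesssim1$, as the proof shows. Taking $r=m=1$ therefore gives
$$\frac{\alpha}{L(1/\alpha)}\lesssim\gamma\leqslant\alpha .$$
Let $\log^*x$ be the number of logarithms needed to bring $x$ down to at most $1$. Since $L_r(x)\leqslant4$ for $r\geqslant\log^*x$, the loss disappears very quickly:
$$\gamma_m\gtrsim\min\{1,m\alpha\}\qquad\text{whenever }m\geqslant2\log^*(1/\alpha).$$

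The case $r=m$ is sharp.

**Proposition 3.4.** *For each $m\geqslant1$ there are a constant $C_m$ and lazy reversible chains on $m+2$ states, with arbitrarily small $\alpha>0$, such that $\gamma_m\leqslant C_m\,\alpha/L_m(1/\alpha)$.*

### 3.3. Block factorization

Let $E_1,\dots,E_N$ be conditional expectations with respect to $\pi$. Consider the block dynamics $T=\sum_i\theta_iE_i$, where $\sum_i\theta_i=1$ and every $\theta_i\geqslant\theta>0$.

**Theorem 3.5.** *If the block dynamics has constant $\alpha>0$, then for every $f\geqslant 0$ of finite entropy,*
$$\sum_i\theta_i(\operatorname{Ent}f-\operatorname{Ent}E_if)\gtrsim\frac{\alpha}{L(1/(\alpha\theta))}\operatorname{Ent}f .$$

The left side is at most $\mathcal D(f)$. For Glauber dynamics on $N$ sites, approximate tensorization of entropy and the modified logarithmic Sobolev inequality are therefore equivalent up to a factor $O(L(N/\alpha))$. No assumption on the spins or their marginals is needed.

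## 4. Random walks in convex bodies

Throughout this section, $K\subset\mathbb R^n$ is a convex body of diameter $D$.

### 4.1. An isoperimetric inequality

Two points can have very different one-step distributions because they are far apart, or because their local conductances differ. The following inequality treats both kinds of separation.

**Theorem 4.1.** *Let $\ell$ be positive, continuous and log-concave on $K$, and let $\pi$ have density proportional to $\ell$. Let $\varepsilon>0$, and let $K=A_1\cup A_2\cup B$ be a measurable partition. Suppose that every $x\in A_1$ and $y\in A_2$ satisfy*
$$|x-y|\geqslant\varepsilon\qquad\text{or}\qquad|\ln\ell(x)-\ln\ell(y)|\geqslant\ln2 .$$
*If $b=\min\{\pi(A_1),\pi(A_2)\}>0$, then*
$$\pi(B)\gtrsim\Phi(b):=b\,\min\Bigl\{1,\ \frac\varepsilon D\ln\frac eb,\ \sqrt{\frac1n\ln\frac eb}\Bigr\}.$$

The gain over the corresponding estimate in [7, Theorem 4.6] is the factor $\sqrt{\ln(e/b)}$ in the last term.

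### 4.2. The proper move walk

Let $\ell(x)=\operatorname{vol}(K\cap B(x,\delta))/\operatorname{vol}B(x,\delta)$. A proper move goes from $x$ to a uniform point of $K\cap B(x,\delta)$. This chain is reversible, and $\pi$ has density proportional to $\ell$, which is log-concave.

**Theorem 4.2.** *For every $0<\delta\leqslant D$, the proper move walk satisfies*
$$\gamma\gtrsim\frac{\delta^2}{nD^2}.$$
*Consequently, there is an absolute constant $c>0$ such that, from any starting point, the relative entropy with respect to $\pi$ after $t+1$ proper moves is at most*
$$2n\ln(D/\delta)\,\exp\Bigl(-\frac{c\,t\,\delta^2}{nD^2}\Bigr).$$

As in [7], let $\mathscr T$ be the least $t$ for which stopping at a uniform time in $\{0,\dots,t-1\}$ gives total variation distance below $1/4$, from every starting point.

**Corollary 4.3.** *For $0<\delta\leqslant D$, the proper move walk has $\mathscr T\lesssim nD^2/\delta^2+n\ln n$.*

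## 5. Proofs I: Markov chains

### 5.1. Functions with a single scale

The link between entropy and blocking is the identity
$$d(y,z)=\iint\bigl(1_{\{z\leqslant r<s<y\}}+1_{\{y\leqslant s<r<z\}}\bigr)\frac{dr\,ds}{r}.$$
For $F>0$ and $G=TF$, it gives
$$\Delta(F)=\int_0^\infty\Bigl[\int_0^sQ(F>s,\,G\leqslant r)\frac{dr}r+\int_s^\infty Q(F\leqslant s,\,G>r)\frac{dr}r\Bigr]ds.\tag{5.1}$$
We shall also use the elementary inequality
$$y\ln(1/y)\leqslant2z\ln(1/z)\qquad(0<y\leqslant z\leqslant1/2).\tag{5.2}$$

**Lemma 5.1.** *Let $\varphi:K\to[0,1]$ and $a=\pi(\varphi=1)>0$. Suppose that $\pi(\varphi>0)\leqslant1/2$ and $\int\varphi\,d\pi\leqslant17a$. Then*
$$\Delta(\varphi+a)\gtrsim\sigma\,a\ln(1/a).$$

**Proof.** Put $F=\varphi+a$, $G=TF$ and $b(r)=\pi(G>r)$. By Markov's inequality, $b(r)\leqslant18a/r$. So the monotone function $b$ has variation at most $72a$ on $[1/4,1]$.

Apply the Hardy–Littlewood maximal inequality to the measure $-db$ on this interval. It gives an absolute constant $\Lambda\geqslant144$, and a set of values $s\in[1/2,3/4]$ of measure at least $1/8$, for which
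$$|b(r)-b(s)|\leqslant\Lambda a|r-s|\qquad(1/4\leqslant r\leqslant1).\tag{5.3}$$
Fix such an $s$ and let $A=\{F>s\}$. Since $\{\varphi=1\}\subseteq A\subseteq\{\varphi>0\}$, we have $a\leqslant\pi(A)\leqslant1/2$. We bound the two inner integrals in (5.1).

For every $r<s$,
$$b(r)\leqslant x(r):=b(s)+\Lambda a(s/r-1).$$
For $r\geqslant1/4$ this follows from (5.3). For $r<1/4$ it follows from $s/r-1\geqslant1/(4r)$ and Markov's inequality. Also $dr/r=-dx/(x-b(s)+\Lambda a)$. By (2.3) and the monotonicity of $q_A^+$, the first inner integral is at least
$$\int_{b(s)}^1\frac{q_A^+(x)}{x+\Lambda a}\,dx .$$

For $s<r\leqslant s+1/4$ we have $r\leqslant1$ and $b(r)\geqslant b(s)-\Lambda a(r-s)$. The right side reaches $0$ in this range, since $b(s)\leqslant36a\leqslant\Lambda a/4$. So the second inner integral is at least
$$\int_0^{b(s)}\frac{q_A^-(x)}{\Lambda a}\,dx .$$

By (2.4) and (5.2), the sum of the two is at least
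$$\int_{\pi(A)/2}^1\frac{q_A(x)}{x+\Lambda a}\,dx\geqslant\frac{\zeta(A)}{2+4\Lambda}\gtrsim\sigma\,a\ln(1/a).$$
Integrating over the chosen values of $s$ proves the lemma. □

### 5.2. Proof of Theorem 3.1

For the lower bound we cut $f$ into functions to which Lemma 5.1 applies. The idea of cutting at dyadic levels comes from the theory of Sobolev inequalities (see [1]). Here we must also control the logarithm in (2.1).

Scale $f$ so that $1$ is a median, and let $u=(f-1)_+$ and $v=(1-f)_+$. For $t>0$ put
$$a(t)=\pi(u\geqslant t),\qquad k(t)=\ln\frac1{a(t)},\qquad\lambda(t)=\min\{\ln(1+t),k(t)\}.$$
Note that $k(t)\geqslant\ln2$. Sums over $t$ run over the integer powers of $2$ with $a(t)>0$. Let $S(u)=\sum_tt\,a(t)\lambda(t)$, and define $S(v)$ in the same way.

**I.** We show that
$$\operatorname{Ent}f\lesssim S(u)+S(v).\tag{5.4}$$
Let $E=\{s>0:k(s)<\ln(1+s)\}$. Put $f_2=\int_E1_{\{u\geqslant s\}}\,ds$ and $f_1=f-f_2$. By subadditivity, $\operatorname{Ent}f_2\leqslant\int_Ea(s)k(s)\,ds$.

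Where $f\geqslant1$, we have $f_1=1+|[0,u]\setminus E|$, and hence
$$d(f_1,1)=\int_0^{f_1-1}\ln(1+s)\,ds\leqslant\int_{[0,u]\setminus E}\ln(1+s)\,ds .$$
Where $f<1$, we have $d(f_1,1)\leqslant v^2$. Therefore
$$\operatorname{Ent}f\leqslant\int_0^\infty a(s)\lambda(s)\,ds+\int v^2\,d\pi .$$
By (5.2), $a(s)\lambda(s)\leqslant2a(t)\lambda(t)$ for $t\leqslant s\leqslant2t$. So the first term is at most $2S(u)$. Only levels $t\leqslant1$ occur in $S(v)$, and for these $\lambda(t)\geqslant t\ln2$. So the second term is $O(S(v))$. This proves (5.4).

**II.** Call a dyadic level $t$ a *record* if $s^3a(s)\leqslant t^3a(t)$ for all dyadic $s<t$.

Given a dyadic $t'$ with $a(t')>0$, choose a dyadic $t\leqslant t'$ maximizing $t^3a(t)$. Then $t$ is a record. If $\vartheta=t/t'<1$, then $a(t')\leqslant\vartheta^3a(t)$, and we claim that
$$t'a(t')\lambda(t')\leqslant2\vartheta\cdot t\,a(t)\lambda(t).$$
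If $\lambda(t)=\ln(1+t)$, this follows from $\ln(1+t')\leqslant\vartheta^{-1}\ln(1+t)$. If $\lambda(t)=k(t)$, we use that $z\ln(1/z)$ increases on $(0,1/e)$. This gives the factor $\vartheta^2(1+3\log_2(1/\vartheta))$, which is at most $2\vartheta$. Summing over $t'$,
$$S(u)\leqslant3\sum_{t\text{ record}}t\,a(t)\lambda(t).$$

For a record $t$, the function $\varphi_t=\min\{u/t,1\}^4$ satisfies
$$\int\varphi_t\,d\pi\leqslant a(t)+\sum_{j\geqslant1}2^{4(1-j)}a(2^{-j}t)\leqslant17a(t).$$
So Lemma 5.1 applies to it, and
$$\sigma S(u)\lesssim\sum_t\frac{t\lambda(t)}{k(t)}\,\Delta(\varphi_t+a(t)).\tag{5.5}$$

**III.** Let $\chi_t(y)=\min\{(y-1)_+/t,1\}^2$ and $H_t=\chi_t^2+a(t)$, so that $\varphi_t+a(t)=H_t\circ f$. We claim that for all $y,z>0$,
$$\sum_t\frac{t\lambda(t)}{k(t)}\,d(H_t(y),H_t(z))\lesssim d(y,z).\tag{5.6}$$

Put $R=1+\ln_+(y/z)$ and $w=\max\{y,z\}$. We may assume that $w>1$. Let $R_t=1+\ln_+(H_t(y)/H_t(z))$, and note that $R_t\lesssim k(t)$. By (2.1),
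$$d(H_t(y),H_t(z))\lesssim R_t\,(\chi_t(y)-\chi_t(z))^2 .$$
We next check that
$$\frac{\lambda(t)}{k(t)}R_t\lesssim R\,\min\{t,\ 1+t/w\}.\tag{5.7}$$
The left side is $O(\ln(1+t))$, which gives the first bound. For the second there are three cases.

- If $y\leqslant z$, then $R_t=1$.
- If $y>z\geqslant2$, then $H_t(y)/H_t(z)\leqslant(2y/z)^4$, so $R_t\lesssim R$.
- If $y>z$ and $z<2$, then $\ln(1+t)\leqslant\ln y+\ln(1+t/y)\leqslant R+t/w$.

This proves (5.7).

Now $\chi_t'(s)=2(s-1)/t^2$ for $1<s<1+t$, and $\chi_t'$ vanishes elsewhere. For such $s$ with $s\leqslant w$, we have $\min\{t,1+t/w\}\leqslant3t/s$. Hence, for $s$ between $y$ and $z$,
$$\sum_t\sqrt{t\min\{t,1+t/w\}}\;\chi_t'(s)\leqslant\sqrt{\frac3s}\sum_{t>s-1}\frac{2(s-1)_+}t\leqslant\frac7{\sqrt s}.$$
Integrate between $y$ and $z$, and then square. This gives
$$\sum_tt\min\{t,1+t/w\}\,(\chi_t(y)-\chi_t(z))^2\leqslant196(\sqrt y-\sqrt z)^2 .$$
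Together with (5.7) and (2.1), this proves (5.6).

By (2.2), $\Delta(H_t\circ f)\leqslant\mathsf E\,d(H_t(f(X)),H_t(Tf(Y)))$. So (5.5) and (5.6) give $\sigma S(u)\lesssim\Delta(f)$.

For $v$, step II is unchanged. In step III we take $\chi_t(y)=\min\{(1-y)_+/t,1\}^2$. Then (5.6) follows from $\lambda(t)R_t/k(t)\lesssim t$ and
$$\sum_tt|\chi_t'(s)|\leqslant4\cdot1_{\{s<1\}}\leqslant4/\sqrt s .$$
Thus $\sigma S(v)\lesssim\Delta(f)$. By (5.4), $\sigma\operatorname{Ent}f\lesssim\Delta(f)$, which is the lower bound.

**IV.** For the upper bound, let $a=\pi(A)\leqslant1/2$ and $p=p_A^*$. Then $\Delta(1_A)=\int_0^1p\ln(1/p)$.

On $(0,a)$ we use $p\ln(1/p)\leqslant1-p$. By (2.4), this part is at most $q_A(a)\leqslant\sqrt{2a\zeta(A)}$.

On $(a,1)$ we use $p\ln(1/p)\leqslant p\xi+e^{-\xi}$ with $\xi=\Lambda\ln(x/a)$, where $\Lambda\geqslant2$. Since
$$\int_a^1p(x)\ln\frac xa\,dx=\int_a^1q_A^+(x)\frac{dx}x\leqslant\zeta(A),$$
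this part is at most $\Lambda\zeta(A)+2a/\Lambda$.

Optimizing over $\Lambda$ gives $\Delta(1_A)\lesssim\zeta(A)+\sqrt{a\zeta(A)}$. Divide by $\operatorname{Ent}1_A=a\ln(1/a)$ and take the infimum over $A$. We get $\gamma\lesssim\sigma+\sqrt\sigma\leqslant2\sqrt\sigma$. □

### 5.3. Proof of Corollary 3.2

Let $q_A$ and $\zeta(A)$ refer to the lazy chain, and let $Q$ refer to $P$. Take a set $S$ with $\pi(S)=x\leqslant\pi(A)$. Enlarge $S\cap A$ within $A$ to a set of measure $x$. This adds measure $\pi(S\setminus A)$, and at most that much flow. So
$$\Psi_A(x)\leqslant Q(K\setminus A,S)+\pi(S\setminus A).$$
The right side is twice the lazy flow from $K\setminus A$ to $S$. Hence $\Psi_A(x)\leqslant2q_A(x)$. Passing to complements gives the same for $x>\pi(A)$.

The function $\Psi_A(x)/(1-x)$ is non-increasing on $[1/2,1)$. Therefore
$$\int_{1/2}^1\frac{\Psi_A(x)}{1-x}\,dx\leqslant2\int_{1/2}^{3/4}\frac{\Psi_A(x)}{1-x}\,dx\leqslant6\int_{1/2}^{3/4}\frac{\Psi_A(x)}x\,dx .$$
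So $\psi_{\rm mod}(A)\leqslant12\pi(A)\zeta(A)$, and Theorem 3.1 applies. The first inequality of the corollary holds because making a chain lazy halves $\mathcal D$. □

### 5.4. Proof of Theorem 3.3

By (2.2), $\mathcal D(f)-\Delta(f)=\int d(Tf,f)\,d\pi$. This can be huge if $f$ nearly vanishes where $Tf$ does not. We repair $f$ by adding small multiples of its later iterates.

Regularizing the test function is an idea of Tikhomirov and Youssef [20], developed in [19]. There the loss depends on the smallest transition probability. Here it will depend only on $\alpha$.

First we note that both classes of chains satisfy
$$\int(\sqrt{Tf}-\sqrt f)^2\,d\pi\leqslant2\Delta(f).\tag{5.8}$$
For a lazy chain, $\Delta(f)=\mathsf E\,d(f(X),Tf(Y))\geqslant\frac12\int d(f,Tf)\,d\pi$. For a factorizable chain, put $g(Z)=\mathsf E(f(X)\mid Z)$. Then
$$\Delta(f)=\mathsf E\,d(f(X),g(Z))+\mathsf E\,d(g(Z),Tf(X)).$$
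In both cases (5.8) follows from $d(y,z)\geqslant(\sqrt y-\sqrt z)^2$.

**Lemma 5.2.** *Let $1=w_0\geqslant w_1\geqslant\cdots>0$, with $\sum_{j\geqslant1}w_j\leqslant1/6$. Put $f_j=T^jf$ and $F=\sum_jw_jf_j$. Then $\operatorname{Ent}F\geqslant\frac1{48}\operatorname{Ent}f$. If the chain is lazy or factorizable, then also*
$$\mathcal D(F)\lesssim\sum_{j\geqslant0}w_j\ln\frac{ew_j}{w_{j+1}}\;\Delta(f_j).$$

**Proof.** Assume that $\int f\,d\pi=1$. Write $F=f+\rho h$, where $\rho\leqslant1/6$ and $h$ is a probability density. By convexity, $\operatorname{Ent}h\leqslant\operatorname{Ent}f$. Let $\bar F=F/(1+\rho)$, so that
$$f-1=(1+\rho)(\bar F-1)-\rho(h-1).$$

The function $\Xi(z)=d(1+|z|,1)$ is even and convex. It satisfies $\Xi(4z)\leqslant16\,\Xi(z)$, and $\Xi(z)\leqslant d(1+z,1)\leqslant3\,\Xi(z)$ for $z\geqslant-1$. Convexity gives
$$\Xi(f-1)\leqslant8\,\Xi(\bar F-1)+\rho\,\Xi(h-1).$$
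Integrating, $\frac13\operatorname{Ent}f\leqslant8\operatorname{Ent}F+\frac16\operatorname{Ent}f$. This is the first assertion.

For the second, recall that $\mathcal D(F)=\Delta(F)+\int d(TF,F)\,d\pi$, and that $\Delta(F)\leqslant\sum_jw_j\Delta(f_j)$. By (5.8), it suffices to prove the pointwise bound
$$d(TF,F)\lesssim\sum_jw_j\ln\frac{ew_j}{w_{j+1}}\,\bigl(\sqrt{f_{j+1}}-\sqrt{f_j}\bigr)^2.\tag{5.9}$$

At a point where $TF\leqslant8F$, (2.1) gives $d(TF,F)\lesssim(\sqrt{TF}-\sqrt F)^2$. Then (5.9) follows from the triangle inequality in $\ell^2$.

At a point where $TF>8F$, let $J=\{j:f_{j+1}>4f_j\}$ and $W=\sum_{j\in J}w_jf_{j+1}$. Then $W\geqslant TF-4F\geqslant TF/2>4F$. Also $F\geqslant\sum_{j\in J}w_{j+1}f_{j+1}$. By the log-sum inequality,
$$d(TF,F)\leqslant TF\ln\frac{TF}F\leqslant3W\ln\frac WF\leqslant3\sum_{j\in J}w_jf_{j+1}\ln\frac{w_j}{w_{j+1}}.$$
For $j\in J$ we have $f_{j+1}\leqslant4(\sqrt{f_{j+1}}-\sqrt{f_j})^2$, and (5.9) follows. □

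Now fix $0<\eta\leqslant1/2$. Put $N_j=1/\eta$ for $j\geqslant r$, and $N_j=L(N_{j+1})$ for $j<r$. The sequence $N_j$ is non-decreasing, and $N_0=L_r(1/\eta)\geqslant1$.

Take $w_0=1$ and $w_j=2^{-j}/(6N_j)$ for $j\geqslant1$. The coefficient $w_j\ln(ew_j/w_{j+1})$ is $O(N_0)$ for $j=0$. It is at most $2^{-j}$ for $0<j<r$, and at most $2^{-j}\eta$ for $j\geqslant r$. So Lemma 5.2 gives, for every $f$,
$$\alpha\operatorname{Ent}f\lesssim N_0\sum_{j<r}2^{-j}\Delta(f_j)+\eta\sum_{j\geqslant r}2^{-j}\Delta(f_j).\tag{5.10}$$
Taking $\eta=1/2$ shows that $\alpha\lesssim1$.

If $\gamma_m\geqslant1/2$ there is nothing more to prove. Otherwise take $\gamma_m<\eta\leqslant1/2$, and choose $f$ with $\sum_{j<m}\Delta(f_j)\leqslant\eta\operatorname{Ent}f$. Then $\operatorname{Ent}f_i\geqslant\frac12\operatorname{Ent}f$ for $i\leqslant m$.

Apply (5.10) to $f_0,\dots,f_{m-r}$ and add. In the first sum only indices below $m$ occur. For the second we use $\sum_j\Delta(f_j)\leqslant\operatorname{Ent}f$. We obtain
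$$(m-r+1)\,\alpha\lesssim\eta\,L_r(1/\eta).\tag{5.11}$$

In particular $\alpha\lesssim\sqrt\eta$, and so $L(1/\eta)\leqslant CL(1/\alpha)$ for an absolute $C\geqslant1$. Since
$$L(Cx)\leqslant CL(x)\qquad(C\geqslant1),\tag{5.12}$$
it follows that $L_r(1/\eta)\leqslant CL_r(1/\alpha)$ for every $r$. Substitute this in (5.11), and let $\eta$ decrease to $\gamma_m$. □

### 5.5. Proof of Proposition 3.4

We use a short birth-and-death chain, as in the separating examples of [4, 17]. In this proof, implied constants may depend on $m$.

Let $k$ be large, and let the states be $0,\dots,m+1$. Put $\pi(i)=e^{-k}$ for $i\leqslant m$. Give each pair of consecutive states the flow $e^{-k}/4$ in both directions, and let the chain hold otherwise. This chain is lazy and reversible.

Started at $0$, the chain has relative entropy $k$. After $m$ steps it still lies in $\{0,\dots,m\}$, so its relative entropy is at least $k-\ln(m+1)$. Hence $\gamma_m\lesssim1/k$.

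We show that $\alpha\gtrsim L_m(k)/k$. Scale $f$ so that $f(m+1)=1$, and let $M=\max_if(i)$. Put
$$V=\frac1M\sum_{i=0}^m(f(i)-f(i+1))\ln\frac{f(i)}{f(i+1)},$$
so that $\mathcal D(f)=e^{-k}MV/4$. By the Cauchy–Schwarz inequality along the path,
$$MV\gtrsim\max_i\bigl(\sqrt{f(i)}-1\bigr)^2.$$
If $M\leqslant4$, this gives $\operatorname{Ent}f\leqslant e^{-k}\sum_i(f(i)-1)^2\lesssim\mathcal D(f)$.

Suppose that $M>4$, so that $V\gtrsim1$. Put $\kappa=\min\{k,\ln M\}$. Then $\operatorname{Ent}f\lesssim e^{-k}M\kappa$. Indeed, the bound with $\ln M$ follows from $\operatorname{Ent}f\leqslant\int d(f,1)\,d\pi$, and the bound with $k$ follows from subadditivity.

Let $\Theta_i=(V+1)M/f(i)\geqslant1$. If $f(i+1)<f(i)/2$, then $\frac12f(i)\ln(f(i)/f(i+1))\leqslant MV$. So in all cases $\Theta_{i+1}\leqslant\Theta_ie^{2\Theta_i}$, and therefore $L(\Theta_{i+1})\leqslant4\Theta_i$.

At a maximum of $f$ we have $\Theta_i=V+1$, while $\Theta_{m+1}\geqslant M$. Using (5.12) at most $m+1$ times, we get $V\gtrsim L_{m+1}(M)\geqslant L_m(\kappa)$. By (5.12) again, $L_m(x)/x$ is non-increasing. Hence
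$$\frac{\mathcal D(f)}{\operatorname{Ent}f}\gtrsim\frac{L_m(\kappa)}\kappa\geqslant\frac{L_m(k)}k .$$

It follows that $L_m(1/\alpha)\lesssim L_m(k)$, and so $\gamma_m\lesssim\alpha/L_m(1/\alpha)$. Finally, $\alpha\to0$ as $k\to\infty$, by (5.11). □

### 5.6. Proof of Theorem 3.5

Write $\mathcal B(f)=\sum_i\theta_i\int d(f,E_if)\,d\pi$ for the left side. This functional is subadditive and at most $\operatorname{Ent}f$. By truncation, we may assume that $f$ is non-constant and bounded away from $0$ and $\infty$.

Suppose that $\mathcal B(f)\leqslant\eta\operatorname{Ent}f$ with $0<\eta\leqslant1$, and put $F=\sum_{j\geqslant0}(\eta/7)^jT^jf$. Then $\mathcal B(F)\leqslant2\eta\operatorname{Ent}f$. Also $\operatorname{Ent}F\gtrsim\operatorname{Ent}f$, by Lemma 5.2.

Moreover $F\geqslant(\eta/7)TF\geqslant(\eta\theta/7)E_iF$ for each $i$. By (2.2) and (2.1),
$$\mathcal D(F)=\sum_i\theta_i\int\bigl(d(F,E_iF)+d(E_iF,F)\bigr)\,d\pi\lesssim L\Bigl(\frac1{\eta\theta}\Bigr)\mathcal B(F).$$
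Hence $\alpha\lesssim\eta L(1/(\eta\theta))$. This implies $\alpha\theta\lesssim\sqrt{\eta\theta}$, and so $L(1/(\eta\theta))\lesssim L(1/(\alpha\theta))$. Therefore $\eta\gtrsim\alpha/L(1/(\alpha\theta))$. □

## 6. Proofs II: geometry

### 6.1. Lemmas

We use three published results.

**(a) Localization** [12, Lemma 2.5]. Let $F_1,F_2$ be integrable lower semicontinuous functions on $\mathbb R^n$ with positive integrals. Then there are a segment and a non-negative affine function $g$ on it such that $F_1g^{n-1}$ and $F_2g^{n-1}$ both have positive integrals along the segment.

**(b) The logarithmic Cheeger inequality on a line** [7, Corollary 6.2]. Let $\mu$ be a log-concave probability measure on an interval of length at most $D$. If the parts to the left and right of $[r,s]$ have measures $b_1$ and $b_2$, then
$$\mu[r,s]\geqslant\frac{s-r}D\,b_1b_2\ln\Bigl(1+\frac1{b_1b_2}\Bigr).$$

**(c) Overlap** [8, Lemma 3.5], in the form of [7, Lemma 6.4]. For the proper move walk, if $x,y\in K$ and $|x-y|<\delta/\sqrt n$, then
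$$d_{TV}(P_x,P_y)\leqslant1-\frac{\min\{\ell(x),\ell(y)\}}{4\max\{\ell(x),\ell(y)\}}.$$

The gain in Theorem 4.1 comes from the next lemma.

**Lemma 6.1.** *Let $n\geqslant2$, and let $p(t)=t^{n-1}\ell(t)$ be a probability density on an interval in $(0,\infty)$, with $\ell$ log-concave. Let $t$ be an interior point, let $b$ be the smaller of the two tail probabilities at $t$, and put $k=\ln(e/b)$. Then*
$$t\,p(t)\gtrsim b\min\{n,\sqrt{nk}\}.$$

**Proof.** By scaling we may take $t=1$. Let $N=n-1$. Log-concavity gives a real number $\omega$ such that, for all $s$,
$$p(s)\leqslant p(1)\,s^Ne^{-(N+\omega)(s-1)}\leqslant p(1)\,e^{-\omega(s-1)} .$$
Integrating over the appropriate tail gives $p(1)\geqslant b|\omega|$. So we are done if $|\omega|\geqslant N/2$ or $\omega^2\geqslant Nk/2$.

Otherwise, integrate the first bound over $(0,\infty)$. By Stirling's formula, and since $\ln(1+x)\geqslant x-x^2$ for $|x|\leqslant1/2$,
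$$1\leqslant p(1)\frac{e^{N+\omega}N!}{(N+\omega)^{N+1}}\lesssim\frac{p(1)}{\sqrt N}\,e^{\omega^2/N}\leqslant\frac{p(1)}{\sqrt N}\,e^{k/2}.$$
Thus $p(1)\gtrsim\sqrt N\,b\,e^{k/2}\geqslant b\sqrt{Nk}$. □

**Lemma 6.2.** *Let $\mu$ be a probability measure on an interval of length at most $D$. Suppose that its density $p$ is proportional to $g^{n-1}\ell$, where $g\geqslant0$ is affine and $\ell>0$ is log-concave. Let $r<s$ satisfy*
$$s-r\geqslant\varepsilon/2\qquad\text{or}\qquad|\ln\ell(r)-\ln\ell(s)|\geqslant\ln(3/2).$$
*If the smaller of the two parts outside $[r,s]$ has measure $b>0$, then $\mu[r,s]\gtrsim\Phi(b)$.*

**Proof.** We may assume that $\mu[r,s]\leqslant b/20$. The larger outside part then has measure at least $1/3$. If $s-r\geqslant\varepsilon/2$, the claim follows from (b).

Consider the other case, and let $G$ be the distribution function of $\mu$. By log-concavity, $p/G$ is non-increasing and $p/(1-G)$ is non-decreasing. So $p(r)$ and $p(s)$ differ by a factor of at most $21/20$. Therefore
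$$(n-1)\,|\ln g(s)-\ln g(r)|\geqslant\ln\frac32-\frac1{20}>\frac13 .$$
In particular, $n\geqslant2$ and $g$ is not constant.

Use $t=g$ as the coordinate. Then $\ln t$ varies by at least $1/(3n)$ over our interval. At each of its points, both tails have measure at least $b$. The bound in Lemma 6.1 increases with $b$. Integrating it against $dt/t$ gives
$$\mu[r,s]\gtrsim b\min\Bigl\{1,\sqrt{\frac1n\ln\frac eb}\Bigr\}\geqslant\Phi(b).\qquad\square$$

### 6.2. Proof of Theorem 4.1

Fix $0<b_i<\pi(A_i)$ for $i=1,2$, and put $b'=\min\{b_1,b_2\}$. Choose compact sets $C_i\subseteq A_i\cap\operatorname{int}K$ with $\pi(C_i)>b_i$. By uniform continuity, they have open neighbourhoods $U_i\subset K$ such that all $x\in\bar U_1$ and $y\in\bar U_2$ satisfy
$$|x-y|\geqslant\varepsilon/2\qquad\text{or}\qquad|\ln\ell(x)-\ln\ell(y)|\geqslant\ln(3/2).$$

The functions $\ell\,(1_{U_i}-b_i1_K)$, extended by zero outside $K$, are lower semicontinuous and have positive integrals. Apply (a), and intersect the segment with $K$. We get a segment $I\subseteq K$ carrying a measure $\mu$ as in Lemma 6.2, with $\mu(U_i)>b_i$ for $i=1,2$.

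Call an open subinterval of $I$ a *gap* if it avoids $\bar U_1\cup\bar U_2$ and has one endpoint in each of these sets. The gaps are disjoint. For the $j$th gap, let $I_j$ be a component of its complement in $I$ with the smaller measure.

Any point of $U_1\cap I$ and any point of $U_2\cap I$ are separated by a gap, so one of them lies in $\bigcup_jI_j$. Hence this union contains $U_1\cap I$ or $U_2\cap I$. It follows that $\sum_j\mu(I_j)\geqslant b'$.

The function $\Phi$ is non-decreasing, and $\Phi(x)/x$ is non-increasing. With Lemma 6.2, and $\Phi(0)=0$, this gives
$$1-b_1-b_2\geqslant\mu\bigl(I\setminus(U_1\cup U_2)\bigr)\gtrsim\sum_j\Phi(\mu(I_j))\geqslant\Phi(b').$$
Let each $b_i$ increase to $\pi(A_i)$. □

### 6.3. Proof of Theorem 4.2 and Corollary 4.3

Put $\rho=\delta/(\sqrt nD)$, so that $\rho\leqslant1/\sqrt n$, and put $M=(D/\delta)^{2n}$.

Shrinking $K$ towards $x$ by the factor $\delta/D$ shows that $v(x)=\operatorname{vol}(K\cap B(x,\delta))$ is at least $(\delta/D)^n\operatorname{vol}K$. Hence
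$$\frac{dP_x}{d\pi}(y)\leqslant\frac{\int_Kv}{v(x)v(y)}\leqslant M.\tag{6.1}$$

Let $0<a=\pi(A)\leqslant1/2$ and $k=\ln(1/a)$. Choose a set $S$ of measure $a$ with
$$Q(A,K\setminus S)=Q(K\setminus A,S)=q_A(a).$$
Define
$$A_1=\{x\in A:P_x(S)>15/16\},\qquad A_2=\{x\notin A:P_x(S)<1/16\},$$
and let $B$ be the rest of $K$. By Markov's inequality, $\pi(B)\leqslant32q_A(a)$.

If $x\in A_1$ and $y\in A_2$, then $d_{TV}(P_x,P_y)>7/8$. By (c), the partition satisfies the separation hypothesis of Theorem 4.1 with $\varepsilon=\delta/\sqrt n$. Either $\pi(B)\geqslant a/2$, or both $A_1$ and $A_2$ have measure at least $a/2$. In both cases,
$$q_A(a)\gtrsim a\min\{1,\ \rho k,\ \sqrt{k/n}\}.\tag{6.2}$$

We now bound $\zeta(A)$ from below in two ranges.

**I.** Suppose that $k\leqslant2\ln(2M)$. Then $\rho^2k\lesssim(\delta/D)^2(1+\ln(D/\delta))\lesssim1$. By (2.4) and (6.2),
$$\zeta(A)\gtrsim a\min\{1,\rho^2k\}\gtrsim\rho^2ak .$$

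**II.** Suppose that $k>2\ln(2M)$. By reversibility and (6.1), $p_A\leqslant Ma$. So $q_A(x)\geqslant a/2$ for $a\leqslant x\leqslant1/(2M)$, and
$$\zeta(A)\geqslant\frac a2\ln\frac1{2Ma}\geqslant\frac{ak}4 .$$

Thus $\sigma\gtrsim\rho^2$, and Theorem 3.1 gives $\gamma\gtrsim\rho^2$. By (6.1), the relative entropy after the first move is at most $\ln M$. This proves Theorem 4.2.

For the corollary, let $\Psi(x)$ be the infimum of $Q(A,K\setminus A)$ over sets of measure $x$. By (6.1), a set of measure at most $1/(2M)$ is left with probability at least $1/2$ from each of its points. Under this condition, [7, Corollary 3.7] gives
$$\mathscr T\lesssim1+\int_{1/(2M)}^{1/2}\frac{x}{\Psi(x)^2}\,dx .$$
Since $Q(A,K\setminus A)\geqslant q_A(a)$, we may substitute (6.2). This yields
$$\mathscr T\lesssim1+\int_{\ln2}^{\ln(2M)}\Bigl(1+\frac1{\rho^2k^2}+\frac nk\Bigr)dk\lesssim\frac{nD^2}{\delta^2}+n\ln n .\qquad\square$$
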